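\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\WW}{\mathcal W}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Splitting Algorithms with Fixed Storage for Monotone Inclusions in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Incremental splitting methods for a sum of $m$ maximal monotone operators store a fixed number of vectors, but their known guarantees require about $\eps^{-2}$ cycles to reach accuracy $\eps$. Methods of Douglas--Rachford type need about $\eps^{-1}$ cycles, but store about $m$ vectors. We show that fixed storage does not force the slower rate. We assume that a solution exists, that the individual resolvents can be evaluated, and that arithmetic is exact. If all but $r$ of the operators are affine or are subdifferentials, then for every $\eta>0$ a relative residual $\eps$ is reached with $O(m\,\eps^{-1-\eta})$ resolvent evaluations, and the number of stored vectors depends only on $\eta$ and $r$. No Lipschitz or boundedness condition is imposed. For arbitrary maximal monotone operators, four vectors besides the starting point suffice for $C_m\,\eps^{-2+1/m}$ evaluations. When all operators are affine and equally weighted, the first result also holds in finite precision: rounding errors are amplified by a factor polynomial in $m/\eps$.
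\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space, and $J_T=(I+T)^{-1}$ is the resolvent of a maximal monotone operator $T:\HH\rightrightarrows\HH$. We call $T$ \emph{affine} if its graph is an affine subspace of $\HH\times\HH$. Such an operator may be nonsymmetric, unbounded or point-to-set. By a \emph{subdifferential} we mean that of a proper, lower semicontinuous, convex function. This includes the normal cone operator $N_C$ of a nonempty closed convex set $C$.

Given maximal monotone operators $T_1,\dots,T_m$ and weights $\omega_i>0$ with sum one, we consider the problem
\begin{equation}\label{problem}
\text{find } x_*\in\HH \text{ and } u_i^*\in T_i(x_*) \text{ such that } \sum_{i=1}^m\omega_iu_i^*=0 .
\end{equation}
Variational inequalities are obtained by including normal cones among the summands. For a starting point $x^0$, let $R$ be any number such that some solution satisfies
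\begin{equation}\label{R}
\|x^0-x_*\|^2+\sum_i\omega_i\|u_i^*\|^2\le R^2 .
\end{equation}
We say that $x$ is an \emph{$\eps$-solution} if there are $y_i$ and $u_i\in T_i(y_i)$ with
\begin{equation}\label{residual}
\Big\|\sum_i\omega_iu_i\Big\|^2+\sum_i\omega_i\|y_i-x\|^2\le\eps^2R^2 .
\end{equation}

Splitting methods for \eqref{problem} fall into two families. The first visits the operators one after another and keeps only a current point and an average. It contains Passty's method \cite{passty}, the incremental subgradient method \cite{nedic}, and the relaxed-projection algorithm of Bello Cruz and D\'iaz Mill\'an \cite{source}, which is the starting point of this work. The storage of these methods does not depend on $m$. Their stepsizes must vanish, however, and for bounded operators the ergodic estimate in \cite{source} gives an error of order $k^{-1/2}$ at best after $k$ cycles.

The second family descends from Douglas--Rachford splitting \cite{lions} and keeps a dual vector for almost every operator. With anchoring or acceleration it attains residuals of order $1/k$; see \cite{kim}. Ryu \cite{ryu} and Malitsky and Tam \cite{malitsky} proved that a fixed point iteration which evaluates each resolvent once must carry at least $m-1$ vectors. Many schemes attaining this bound have since been designed; see \cite{xue} and the references there.

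Under extra structure the two advantages can be combined. If all operators are subdifferentials, smoothing and acceleration give $O(m/\eps)$ evaluations with fixed storage \cite{nesterov,woodworth}. For Lipschitz functions, with accuracy measured in function values, no deterministic method does better, whatever its storage \cite[Theorem 1]{woodworth}. Lipschitz monotone terms can also be handled without a table of dual vectors \cite{chen,zhou}, but then the bounds grow with the Lipschitz constant. Without such a constant we know of no fixed-storage method that improves on $\eps^{-2}$ cycles, even for linear operators.

In this work we prove three results on methods whose storage depends on neither $m$ nor $\eps$. All three assume that \eqref{problem} has a solution and, unlike \cite{source}, use resolvents.
\begin{enumerate}
\item If all but $r$ of the operators are affine or are subdifferentials, then for every $\eta>0$ an $\eps$-solution is found with $C(\eta)\,m\,\eps^{-1-\eta}$ resolvent evaluations and $d(\eta)+O(r)$ stored vectors (Theorem \ref{main}).
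\item For arbitrary operators, four vectors besides $x^0$ and $C_m\,\eps^{-2+1/m}$ evaluations suffice (Theorem \ref{general}). Thus $k^{-1/2}$ is not the best fixed-storage rate for any $m$.
\item If all operators are affine and equally weighted, the method in the first result can be arranged so that rounding errors are amplified only polynomially (Theorem \ref{stable}).
\end{enumerate}
The methods use only the operations allowed in \cite{ryu,malitsky}: resolvents, and linear combinations with prescribed coefficients. They are not fixed point iterations of the kind studied there, so the lower bound $m-1$ does not apply. The first two results rely on exact arithmetic; they count vectors and not bits. For arbitrary operators we do not obtain an exponent below $2$ that is independent of $m$.

Our method approximates a resolvent of a primal-dual operator recursively, by resolvents with smaller parameters. The recursion is designed so that each call has a bounded number of arguments, although the primal-dual space has about $m$ components. A call then borrows the occupied registers of its caller and returns them intact.

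Borrowing registers is an idea from complexity theory. It goes back to Bennett's uncomputation \cite{bennett}, the register programs of Ben-Or and Cleve \cite{benor,cleve}, and catalytic computation \cite{buhrman}. Limits of narrow programs are studied in \cite{bringmann}. From optimization we take the monotone-plus-skew formulation \cite{briceno}, the conjugate Bregman distance for smooth convex terms \cite{lan}, and relative error criteria of hybrid proximal type with their ergodic form \cite{solodov,monteiro}.

Section \ref{prelim} describes the computational model and proves the borrowing lemma. Section \ref{algorithm} presents the algorithm and proves the three theorems. Section \ref{remarks} gives examples and discusses the limits of the results.

\section{Preliminary Results}\label{prelim}

After a translation, which costs one stored vector, we assume $x^0=0$. We also assume throughout:

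\medskip
\noindent (H1) Problem \eqref{problem} has a solution, and $R$ satisfies \eqref{R}.
\medskip

\noindent The algorithms do not use the value of $R$. For $\lambda>0$ put
\[
Y_i^\lambda(x)=\lambda\big(x-J_{T_i/\lambda}(x)\big).
\]
The map $Y_i^\lambda/\lambda$ is firmly nonexpansive, and $Y_i^\lambda(x)$ is the unique $u$ with $u\in T_i(x-u/\lambda)$. If $T_i$ is a subdifferential, then $Y_i^\lambda$ is the gradient of a convex function, its Moreau envelope. See \cite[Chapters 12 and 23]{bauschke} for these facts. By Minty's theorem, the equation
\begin{equation}\label{regularized}
x+\Lambda\sum_i\omega_iY_i^\Lambda(x)=0
\end{equation}
has a unique solution $x_\Lambda$. Our first lemma reduces \eqref{problem} to \eqref{regularized}.

\begin{lemma}\label{reduction}
Let $\Lambda\ge1$ and $u_i^\Lambda=Y_i^\Lambda(x_\Lambda)$.
\begin{itemize}
\item[\bf(a)] $\|x_\Lambda\|^2+\sum_i\omega_i\|u_i^\Lambda\|^2\le R^2$.
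\item[\bf(b)] If $\|x-x_\Lambda\|\le R/\Lambda^2$, then \eqref{residual} holds with $\eps=3/\Lambda$, $u_i=Y_i^\Lambda(x)$ and $y_i=x-u_i/\Lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
(a): By monotonicity and \eqref{regularized},
\[
0\le\Lambda\sum_i\omega_i\la u_i^\Lambda-u_i^*,\,x_\Lambda-u_i^\Lambda/\Lambda-x_*\ra
=-\la x_\Lambda,x_\Lambda-x_*\ra-\sum_i\omega_i\la u_i^\Lambda,u_i^\Lambda-u_i^*\ra .
\]
Now apply the Cauchy--Schwarz inequality.

(b): At $x_\Lambda$, the square root of the left side of \eqref{residual} is at most $R/\Lambda$, by (a). Passing to $x$ changes each $u_i$ by at most $R/\Lambda$, and each $y_i-x$ by at most $R/\Lambda^2$.
\end{proof}

\noindent Next we make precise how storage is counted.

\begin{definition}
A \emph{program on $d$ registers} acts on $X=(X_1,\dots,X_d)\in\HH^d$ by a finite list of instructions
\[
X_j\leftarrow\sum_l\alpha_lX_l+\beta\,J_{\gamma T_i}\Big(\sum_l\alpha_l'X_l\Big).
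\]
The indices and the real coefficients are fixed in advance. They may depend on the accuracy, the weights and the types of the operators (affine, subdifferential or other), but not on the operators themselves. The \emph{cost} is the number of instructions with $\beta\neq0$. To solve \eqref{problem}, a program starts from $X=0$ and leaves its answer in one register.
\end{definition}

Call a map $\Phi$, depending on the operators, \emph{elementary} if some program computes it, on any number of registers. Resolvents are nonexpansive, and $J_{\gamma T_i}(x_*+\gamma u_i^*)=x_*$. Hence
\begin{equation}\label{atzero}
\|J_{\gamma T_i}(0)\|\le(2+\gamma\,\omega_i^{-1/2})R .
\end{equation}
Therefore each elementary map has a constant $L$, independent of the operators, such that $\Phi$ is $L$-Lipschitz and $\|\Phi(0)\|\le LR$.

\begin{definition}
An elementary map $\Phi:\HH^d\to\HH^d$ is \emph{attainable at cost $N$} if, for every $\nu>0$, there is a program $P$ on $d$ registers, of cost at most $N$, such that
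\[
\|P(X)-\Phi(X)\|\le\nu\,(R+\|X\|)
\]
for all $X$ and all operators of the given types that satisfy (H1).
\end{definition}

Costs add under composition. Indeed, if $P$ and $P'$ approximate $\Phi$ and $\Phi'$, then
\[
\|P'(P(X))-\Phi'(\Phi(X))\|\le\nu(R+\|P(X)\|)+L\nu(R+\|X\|),
\]
and $\|P(X)\|\le(L+\nu)(R+\|X\|)$.

Split the $d$ registers into an input block, an output block and a workspace $Z$. The \emph{shear} of a map $F$ is
\[
(X_{\rm in},X_{\rm out},Z)\mapsto(X_{\rm in},\,X_{\rm out}+F(X_{\rm in}),\,Z).
\]
It must preserve $Z$ whatever $Z$ contains. Its cost does not change if the registers are relabelled or $F$ is multiplied by a nonzero scalar. Shears of linear combinations cost nothing, and the shear of a resolvent costs one.

A \emph{routine} for $F$ is a finite list of steps
\begin{equation}\label{step}
Z'\leftarrow\vartheta Z'+\Psi(Z''),\qquad \vartheta\in\mathbb R .
\end{equation}
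Here $Z'$ is a block of workspace registers, $Z''$ is a disjoint block of input or workspace registers, and $\Psi$ is elementary. At the end a fixed part of the workspace must hold $F(X_{\rm in})$, regardless of the initial workspace. Any ordinary assignment can be put in the form \eqref{step} with the help of a spare block. The next lemma shows that routines can be nested without adding registers.

\begin{lemma}\label{borrow}
Suppose that $F$ has a routine whose input, output and workspace fit in $d$ registers. Suppose that the shears of the maps $\Psi$ in its steps are attainable on $d$ registers, at total cost $N$. Then the shear of $F$ is attainable on $d$ registers at cost $2N$.
\end{lemma}
\begin{proof}
Take $\tau\in(0,1]$ and replace every coefficient $\vartheta=0$ by $\tau$. Each step is now a bijection, with inverse $Z'\leftarrow(Z'-\Psi(Z''))/\vartheta$. Let $C_\tau$ be the composition of the steps. It neither reads nor changes $X_{\rm out}$. Let $F_\tau(X_{\rm in},Z)$ be the result that it leaves in the workspace. Each step has been changed by at most $\tau\|Z'\|$, and the steps are elementary. Thus
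\[
\|F_\tau(X_{\rm in},Z)-F(X_{\rm in})\|\le L\tau\,(R+\|X_{\rm in}\|+\|Z\|),
\]
with $L$ independent of $\tau$ and of the operators.

Apply $C_\tau$, add the result to $X_{\rm out}$, and apply $C_\tau^{-1}$. The combined effect is exactly
\[
(X_{\rm in},X_{\rm out},Z)\mapsto(X_{\rm in},\,X_{\rm out}+F_\tau(X_{\rm in},Z),\,Z).
\]
For fixed $\tau$ this is a composition of rescalings and of shears of total cost $2N$, so it is attainable at that cost. Given $\nu$, we first choose $\tau$ small and then a sufficiently accurate program for this map.
\end{proof}

\section{A Fixed-Storage Splitting Algorithm}\label{algorithm}

Lemma \ref{borrow} applies to a recursion only if each call reads a bounded number of vectors, because the other data of the caller are inaccessible during the call. We now construct such a recursion under the following assumption.

\medskip
\noindent (H2) The indices are partitioned into $I_a$, $I_c$ and $I_g$, where $T_i$ is affine for $i\in I_a$, $T_i$ is a subdifferential for $i\in I_c$, and $|I_g|=r$.
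\medskip

\noindent Fix an integer $q\ge4$ and define
\begin{equation}\label{parameters}
\rho=1-\frac1q,\quad \delta=\frac1{(100q)^2},\quad K=\lceil q\ln(1/\delta)\rceil,\quad \sigma=\rho^K\le\delta,\quad \lambda_n=\delta\,\big(q(1-\sigma)\big)^n .
\end{equation}
Given $\eps\in(0,1]$, let $\bar n$ be the least integer with $\Lambda:=\lambda_{\bar n}/(1-2\delta)\ge3/\eps$. Then $\Lambda\le3q/\eps$.

Let $\phi$ be a convex function whose gradient is the nonexpansive map
\[
\nabla\phi(\zeta)=\sum_{i\in I_c}\omega_iY_i^\Lambda(\zeta/\Lambda).
\]
Put $I=I_a\cup I_g$ and $\WW=\HH\times\HH\times\HH^I$. The elements of $\WW$ are written $w=(w_x,w_\zeta,(w_i)_{i\in I})$, and
\[
\|w\|^2=\|w_x\|^2+\|w_\zeta\|^2+\sum_{i\in I}\omega_i\|w_i\|^2 .
\]
We call $[w]=(w_i)_{i\in I_a}$ the \emph{affine block} of $w$. We also regard it as an element of $\WW$ whose other components vanish. Outside its affine block, $w$ consists of $r+2$ vectors. For $b\in\WW$ and $\xi\in\HH$ define
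\[
U_\lambda(b,\xi)=\big(Y_i^\lambda(\xi+b_i/\lambda)\big)_{i\in I_a}.
\]
Its components $u_i$ are characterized by the existence of $y_i$ with
\begin{equation}\label{U}
u_i\in T_i(y_i),\qquad u_i+\lambda(y_i-\xi)=b_i .
\end{equation}

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
{\bf Inner Loop} $\PP_n(b,s,\xi)$.

\smallskip
{\bf Input.} $b,s\in\WW$ and $\xi\in\HH$ with $[s]=U_{\lambda_n}(b,\xi)$.

\smallskip
{\bf Case $n=0$.} For $x\in\HH$ let $\zeta(x)=b_\zeta+\lambda_0x$, $u_i(x)=Y_i^{\lambda_0}(x+b_i/\lambda_0)$ for $i\in I$, and
\[
\Theta(x)=b_x-\lambda_0\Big(\nabla\phi(\zeta(x))+\sum_{i\in I}\omega_iu_i(x)\Big).
\]
Set $\xi'=\Theta(s_x)$ and $w'=(\Theta(\xi'),\zeta(\xi'),u(\xi'))$.

\smallskip
{\bf Case $n\ge1$.} Set $c=(b-\sigma s)/(1-\sigma)$, $w^0=s$ and $\xi^0=\xi$. For $k=1,\dots,K$ compute
\[
b^k=\rho\,w^{k-1}+c/q,\qquad (w^k,\xi^k)=\PP_{n-1}(b^k,s^k,\xi^{k-1}),
\]
where $s^k$ is $w^{k-1}$ with its affine block replaced by $U_{\lambda_{n-1}}(b^k,\xi^{k-1})$. Set
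\[
\xi'=\sum_{k=1}^K\alpha_k\xi^k,\qquad \alpha_k=\frac{\rho^{K-k}}{q(1-\sigma)},
\]
and let $w'$ be $w^K$ with its affine block replaced by $U_{\lambda_n}(b,\xi')$.

\smallskip
{\bf Output.} $(w',\xi')$.
\end{minipage}}\end{center}

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm A.}

\smallskip
{\bf Initialization Step.} Set $\xi=0$. Let $s$ have affine block $U_\Lambda(0,0)$ and be zero elsewhere.

\smallskip
{\bf Iterative Step.} Compute $(w',\xi')=\PP_{\bar n}(2\delta s,s,\xi)$. Let the new $\xi$ be $\xi'$, and let the new $s$ be $w'$ with its affine block replaced by $U_\Lambda(0,\xi')$.

\smallskip
{\bf Output.} After $\lceil\log_2(4\Lambda^3)\rceil$ iterations, return $s_x$.
\end{minipage}}\end{center}

Note that $\sum_k\alpha_k=1$, and that $[w']=U_{\lambda_n}(b,\xi')$ in both cases of {\bf Inner Loop}. The affine blocks are displayed for the analysis only and will never be stored. All the subdifferentials share the single component $w_\zeta$.

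\subsection{Convergence Analysis}

Define a convex function and an operator on $\WW$ by
\[
h(w)=\tfrac12\|w_x\|^2+\phi(w_\zeta)+\tfrac12\sum_{i\in I}\omega_i\|w_i\|^2,
\]
\[
M(x,g,u)=\Big\{\Big(g+\sum_{i\in I}\omega_iu_i,\ -x,\ (y_i-x)_{i\in I}\Big):\ u_i\in T_i(y_i)\Big\}.
\]
The operator $M$ is the sum of a bounded skew operator and of the inverses $T_i^{-1}$ acting on separate components. Hence it is maximal monotone. By \eqref{regularized},
\begin{equation}\label{star}
w^*=(x_\Lambda,\Lambda x_\Lambda,(u_i^\Lambda)_{i\in I})\quad\text{satisfies}\quad -w^*/\Lambda\in M(\nabla h(w^*)).
\end{equation}
We measure distances by the Fenchel--Young gap
\begin{align*}
G(w,p)&=h(w)+h^*(p)-\la w,p\ra\\
&=\tfrac12\|w_x-p_x\|^2+\big(\phi(w_\zeta)+\phi^*(p_\zeta)-\la w_\zeta,p_\zeta\ra\big)+\tfrac12\sum_{i\in I}\omega_i\|w_i-p_i\|^2,
\end{align*}
whose three terms are nonnegative.

A \emph{certificate} is a triple $(p,v,\pi)$ in the convex hull of
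\[
\{(p,v,\la p,v\ra):\ v\in M(p),\ h^*(p)<\infty\}.
\]
Averaging the monotonicity inequality shows that any two certificates satisfy
\begin{equation}\label{monotone}
\pi+\pi'\ge\la p,v'\ra+\la p',v\ra .
\end{equation}
In particular $\pi\ge\la p,v\ra$. Given $b\in\WW$ and $\lambda>0$, we associate with a certificate the point and the error
\begin{equation}\label{Gamma}
\tilde w=b-\lambda v,\qquad \Gamma=h(\tilde w)+h^*(p)+\lambda\pi-\la b,p\ra=G(\tilde w,p)+\lambda(\pi-\la p,v\ra).
\end{equation}
Thus $\Gamma\ge G(\tilde w,p)\ge0$. We begin with four basic properties.

\begin{proposition}\label{basic}
Let $0\le\theta<1$, $\mu>0$ and $\lambda=(1-\theta)\mu$. Let $b,b',c,s\in\WW$ and $\xi\in\HH$. Let $(p,v,\pi)$ be a certificate, with $\tilde w$ and $\Gamma$ as in \eqref{Gamma}.
\begin{itemize}
\item[\bf(a)] $\|U_\lambda(b,\xi)-U_\lambda(b',\xi)\|\le\|[b]-[b']\|$.
\item[\bf(b)] $[s]=U_\mu(c,\xi)$ if and only if $[s]=U_\lambda(\theta s+(1-\theta)c,\xi)$.
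\item[\bf(c)] The block $u=U_\lambda(b,p_x)$ satisfies $\|u-[p]\|^2+\|u-[\tilde w]\|^2\le2\Gamma$.
\item[\bf(d)] If $b=\theta s+(1-\theta)c$, $\hat p=\nabla h(\hat w)$ and $(c-\hat w)/\mu\in M(\hat p)$, then
\[
G(\tilde w,\hat p)+\theta\,G(s,p)+(1-\theta)\,G(\hat w,p)\le\theta\,G(s,\hat p)+\Gamma .
\]
\end{itemize}
\end{proposition}
\begin{proof}
(a): The maps $Y_i^\lambda$ are $\lambda$-Lipschitz.

(b): Use \eqref{U}. The equation $s_i+\mu(y_i-\xi)=c_i$ is equivalent to $s_i+\lambda(y_i-\xi)=\theta s_i+(1-\theta)c_i$.

(c): For $i\in I_a$ the graph of $T_i$ is convex, so $p_i\in T_i(v_i+p_x)$. Let $y_i$ be as in \eqref{U} with $\xi=p_x$. Then $\lambda(y_i-v_i-p_x)=\tilde w_i-u_i$, and monotonicity gives $\la u_i-p_i,\tilde w_i-u_i\ra\ge0$. Hence the left side of (c) is at most $\|[\tilde w]-[p]\|^2\le2G(\tilde w,p)\le2\Gamma$.

(d): By \eqref{monotone},
\[
\lambda\pi\ge(1-\theta)\la p-\hat p,c-\hat w\ra+\la\hat p,b-\tilde w\ra .
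\]
Therefore
\[
\Gamma\ge h(\tilde w)+h^*(p)-\la\hat p,\tilde w\ra-\la\theta s+(1-\theta)\hat w,\ p-\hat p\ra .
\]
Since $h(\hat w)+h^*(\hat p)=\la\hat w,\hat p\ra$, the right side equals
\[
G(\tilde w,\hat p)+\theta G(s,p)+(1-\theta)G(\hat w,p)-\theta G(s,\hat p).\qedhere
\]
\end{proof}

The next proposition shows that the relative error of {\bf Inner Loop} does not grow with the level, although each level discards the affine blocks produced below it.

\begin{proposition}\label{inner}
Let $(w',\xi')=\PP_n(b,s,\xi)$. There is a certificate $(p,v,\pi)$ with $p_x=\xi'$ such that, with $\lambda=\lambda_n$ in \eqref{Gamma}, the points $\tilde w$ and $w'$ agree outside the affine block and
\[
\Gamma\le\delta\,G(s,p).
\]
\end{proposition}
\begin{proof}
For $n=0$ take $p=(\xi',\nabla\phi(\zeta(\xi')),u(\xi'))$, $v=(b-w')/\lambda_0\in M(p)$ and $\pi=\la p,v\ra$. Then $\tilde w=w'$. The map $\Theta$ is $2\lambda_0^2$-Lipschitz, so
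\[
\Gamma=\tfrac12\|\Theta(\xi')-\Theta(s_x)\|^2\le2\lambda_0^4\|\xi'-s_x\|^2\le\delta\,G(s,p).
\]

Let $n\ge1$ and write $\lambda'=\lambda_{n-1}$. By induction, the $k$-th call has a certificate $(p^k,v^k,\pi_k)$, with point $\tilde w^k=b^k-\lambda'v^k$ and error $\Gamma_k$. Put
\[
t_k=\rho^{K-k},\qquad e^k=w^k-\tilde w^k,\qquad G_k=G(w^{k-1},p^k),\qquad \Delta_k=\|[w^k]-[w^{k-1}]\|,
\]
\[
A=\sum_kt_k\Gamma_k,\qquad B=\sum_kt_kG_k,\qquad D=\sum_kt_k\Delta_k^2 .
\]
Each $e^k$ lies in the affine block. We take $(p,v,\pi)=\sum_k\alpha_k(p^k,v^k,\pi_k)$, so that $p_x=\xi'$. Summing the recursion $w^k=\rho w^{k-1}+c/q-\lambda'v^k+e^k$ gives
\[
w^K=\sigma s+(1-\sigma)c-\lambda_nv+e=\tilde w+e,\qquad e=\sum_kt_ke^k .
\]
Hence $\tilde w$ and $w'$ agree outside the affine block. It remains to bound $\Gamma$.

The definitions give the two identities
\begin{align*}
\Gamma_k-\rho G_k&=h(\tilde w^k)-\rho\,h(w^{k-1})+\tfrac1q\big(h^*(p^k)-\la c,p^k\ra\big)+\lambda'\pi_k,\\
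\Gamma-\sigma G(s,p)&=h(\tilde w)-\sigma h(s)+(1-\sigma)\big(h^*(p)-\la c,p\ra\big)+\lambda_n\pi .
\end{align*}
Multiply the first by $t_k$ and sum. Using $\sum_kt_k(h(w^k)-\rho h(w^{k-1}))=h(w^K)-\sigma h(s)$ and the convexity of $h^*$, we obtain
\begin{equation}\label{balance}
\Gamma\le\sigma G(s,p)+A+E-\rho B,
\end{equation}
where
\[
E=\sum_kt_k\big(h(w^k)-h(\tilde w^k)\big)-\big(h(w^K)-h(\tilde w)\big).
\]
We shall prove that $A+E\le\rho B$.

Proposition \ref{basic}(c) gives $\|e^k\|^2\le2\Gamma_k$ and $\|[w^k]-[p^k]\|^2\le2\Gamma_k$. Also $\|[p^k]-[w^{k-1}]\|^2\le2G_k$. Thus
\begin{equation}\label{D}
\sum_kt_k\|e^k\|^2\le2A,\qquad D\le4(A+B).
\end{equation}

By Proposition \ref{basic}(b) with $\theta=\sigma$, the input condition implies $[s]=U_{q\lambda'}(c,\xi)$. Applying the same item with $\theta=\rho$ gives $s^1=w^0$. For $k\ge2$ we have $[w^{k-1}]=U_{\lambda'}(b^{k-1},\xi^{k-1})$, so Proposition \ref{basic}(a) gives $\|s^k-w^{k-1}\|\le\rho\Delta_{k-1}$. With $\Delta_0=0$, the induction hypothesis now yields
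\[
\Gamma_k\le\delta\,G(s^k,p^k)\le\delta\,(2G_k+\rho^2\Delta_{k-1}^2).
\]
Since $\rho^2t_k\le t_{k-1}$, it follows that $A\le\delta(2B+D)$. Together with \eqref{D} and $\delta\le1/16$, this gives
\begin{equation}\label{AD}
A\le8\delta B,\qquad D\le8B .
\end{equation}

The function $h$ is quadratic in the affine block. Hence
\begin{align*}
E&=\sum_kt_k\la e^k,[w^k]-[w^K]\ra-\tfrac12\sum_kt_k\|e^k\|^2+\tfrac12\|e\|^2\\
&\le\sum_{k<j}\rho^{(j-k)/2}\big(\sqrt{t_k}\,\|e^k\|\big)\big(\sqrt{t_j}\,\Delta_j\big)+qA
\ \le\ 2q\sqrt{2AD}+qA .
\end{align*}
Here we used $\sum_kt_k\le q$, Young's convolution inequality, and $(1-\sqrt\rho)^{-1}\le2q$. By \eqref{AD} and \eqref{parameters},
\[
A+E\le\big(8(q+1)\delta+2q\sqrt{128\,\delta}\big)B\le B/4\le\rho B .
\]
So \eqref{balance} gives $\Gamma\le\sigma G(s,p)\le\delta G(s,p)$.
\end{proof}

\begin{proposition}\label{outer}
{\bf Algorithm A} is well defined, and its output satisfies $\|s_x-x_\Lambda\|\le R/(2\Lambda^2)$.
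\end{proposition}
\begin{proof}
Write $\theta=2\delta$ and $\lambda=\lambda_{\bar n}=(1-\theta)\Lambda$. Each iteration starts with $[s]=U_\Lambda(0,\xi)$. By Proposition \ref{basic}(b), $[s]=U_\lambda(\theta s,\xi)$, which is the input condition of {\bf Inner Loop}.

Let $V(w)=G(w,\nabla h(w^*))$, with $w^*$ as in \eqref{star}. Proposition \ref{inner} gives $\theta G(s,p)\ge2\Gamma$. So Proposition \ref{basic}(d), with $c=0$, gives
\[
V(\tilde w)+\Gamma\le\theta V(s).
\]
By Proposition \ref{basic}(c),
\[
\|[w']-[w^*]\|\le\sqrt{2\Gamma}+\sqrt{2V(\tilde w)}\le2\sqrt{\theta V(s)} .
\]
Let $s^+$ be the new iterate. By Proposition \ref{basic}(b), $[s^+]=U_\lambda(\theta s^+,\xi')$, while $[w']=U_\lambda(\theta s,\xi')$. Hence Proposition \ref{basic}(a) gives
\[
\|[s^+]-[w']\|\le\theta\|[s^+]-[w^*]\|+\theta\sqrt{2V(s)} .
\]
Since $\theta\le1/100$, the last two inequalities imply $\|[s^+]-[w^*]\|\le3\sqrt{\theta V(s)}$. The points $s^+$ and $\tilde w$ agree outside the affine block, so
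\[
V(s^+)\le V(\tilde w)+\tfrac92\theta V(s)\le V(s)/4 .
\]
The map $\nabla h$ is nonexpansive and $Y_i^\Lambda$ is $\Lambda$-Lipschitz. By Lemma \ref{reduction}(a), the initial point therefore satisfies $V(s)\le\frac12\|s-w^*\|^2\le2\Lambda^2R^2$. As $\|s_x-x_\Lambda\|^2\le2V(s)$, the result follows from the number of iterations.
\end{proof}

We turn to storage. The following invariance lets a caller replace the whole affine block of $b$ by a correction of the single vector $b_x$. For $i\in I_a$, let $L_i$ be the linear subspace parallel to the graph of $T_i$.

\begin{proposition}\label{shift}
Let $(a_i',a_i)\in L_i$ for $i\in I_a$. Let $a,a'\in\WW$ be the corresponding affine blocks, and put $a^\sharp=a'+(\sum_{i\in I_a}\omega_ia_i,0,0)$.
\begin{itemize}
\item[\bf(a)] If $\PP_n(b,s,\xi)=(w',\xi')$, then $\PP_n(b+a+\lambda_na^\sharp,\,s+a,\,\xi)=(w'+a,\xi')$.
\item[\bf(b)] For $a=U_{\lambda_n}(0,0)-U_{\lambda_n}(b,0)$ one can choose $a'$ so that $[b+a+\lambda_na^\sharp]=0$.
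\end{itemize}
\end{proposition}
\begin{proof}
(a): By \eqref{U}, $U_\lambda(b+a+\lambda a^\sharp,\xi)=U_\lambda(b,\xi)+a$ for all $\lambda$, $b$ and $\xi$. In particular, the input condition is preserved. For $n=0$ the map $\Theta$ is unchanged, which gives the claim. For $n\ge1$ the point $c$ is shifted by $a+q\lambda_{n-1}a^\sharp$. If $w^{k-1}$ is shifted by $a$ and $\xi^{k-1}$ is unchanged, then $b^k$ is shifted by $a+\lambda_{n-1}a^\sharp$ and $s^k$ by $a$. The claim follows by induction on $n$ and $k$.

(b): Subtract the relations \eqref{U} for $U_{\lambda_n}(b,0)$ from those for $U_{\lambda_n}(0,0)$. Let $a_i'$ be the difference of the points $y_i$. Then $(a_i',a_i)\in L_i$ and $a+\lambda_na'=-[b]$.
\end{proof}

\noindent We can now prove the main result.

\begin{theorem}\label{main}
For every $\eta>0$ there are constants $d(\eta)$ and $C(\eta)$ with the following property. Assume (H1), (H2) and exact arithmetic. For every $\eps\in(0,1]$, a program on $d(\eta)+O(r)$ registers computes an $\eps$-solution with at most $C(\eta)\,m\,\eps^{-1-\eta}$ resolvent evaluations. The constant in $O(r)$ is absolute.
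\end{theorem}
\begin{proof}
Consider calls of $\PP_n$ with $[b]=0$. Their input is determined by $\xi$ and by the components of $b$ and $s$ outside the affine block, that is, by $2r+5$ vectors. Let $F_n$ send these to $\xi'$ and the $r+2$ components of $w'$ outside the affine block. By Proposition \ref{shift}, these outputs of an arbitrary call are also given by $F_n$, once $b_x$ is replaced by
\begin{equation}\label{corrected}
b_x+\lambda_n\sum_{i\in I_a}\omega_i\big(Y_i^{\lambda_n}(0)-Y_i^{\lambda_n}(b_i/\lambda_n)\big).
\end{equation}

The map $F_0$ has a routine with $O(r+1)$ registers and $2m$ resolvent evaluations, since the sums in $\Theta$ can be accumulated term by term.

For $n\ge1$, the routine for $F_n$ stores $\xi^0,\dots,\xi^K$ and, outside the affine block, the current points. Before its $k$-th call it must form \eqref{corrected} for $b^k$ and $\lambda_{n-1}$. It does so in one \emph{sweep} over $i\in I_a$. For each $i$ it recomputes
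\begin{equation}\label{replay}
\begin{gathered}
s_i=Y_i^{\lambda_n}(\xi^0),\qquad c_i=-\frac{\sigma s_i}{1-\sigma},\qquad b_i^1=\rho s_i+\frac{c_i}q,\\
b_i^{j+1}=\rho\,Y_i^{\lambda_{n-1}}\big(\xi^j+b_i^j/\lambda_{n-1}\big)+\frac{c_i}q\qquad(1\le j<k),
\end{gathered}
\end{equation}
adds the $i$-th term to the sum, and discards these vectors. A sweep needs $O(1)$ further registers and at most $(K+2)m$ evaluations.

Thus all these routines fit in $d=K+O(r+1)$ registers, independently of $n$. By Lemma \ref{borrow} and induction, the shear of $F_n$ is attainable on $d$ registers at a cost $N_n$ with
\[
N_0\le4m,\qquad N_n\le2K\big(N_{n-1}+(K+2)m\big).
\]
So $N_n\le C_q\,m\,(2K)^n$, where $C_q$ denotes constants that depend only on $q$.

Each iteration of {\bf Algorithm A} consists of one sweep, which uses $b_i=2\delta\,Y_i^\Lambda(\xi)$, and one call of $F_{\bar n}$. Since $\delta(q/2)^{\bar n}\le\Lambda$, its output is attainable at cost
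\[
C_q\,m\,\Lambda^{\log(2K)/\log(q/2)}\log\Lambda .
\]
As $K=O(q\log q)$, we may fix $q=q(\eta)$ so that the exponent is less than $1+\eta$. Finally, choose the approximating program with $\nu=1/(2\Lambda^2)$. By Proposition \ref{outer}, its output is within $R/\Lambda^2$ of $x_\Lambda$. Lemma \ref{reduction}(b) and $3/\eps\le\Lambda\le3q/\eps$ finish the proof.
\end{proof}

\subsection{Arbitrary Operators}

Without (H2), Lemma \ref{borrow} can still be applied to a recursion over groups of operators. We nest the Peaceman--Rachford iteration \cite{lions}.

\begin{theorem}\label{general}
Let $T_1,\dots,T_m$ be any maximal monotone operators satisfying (H1), with $x^0=0$, and assume exact arithmetic. For every $\eps\in(0,1]$, a program on four registers computes an $\eps$-solution with at most $C_m\,\eps^{-2+1/m}$ resolvent evaluations, where $C_m$ depends only on $m$.
\end{theorem}
\begin{proof}
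Take $\Lambda=3/\eps$. For $S\subseteq\{1,\dots,m\}$ let
\[
B_S=\sum_{i\in S}\omega_iY_i^\Lambda/\Lambda .
\]
This map is firmly nonexpansive, and $\|B_S(0)\|\le2R$ by Lemma \ref{reduction}(a).

\emph{Claim.} Let $1\le|S|\le2^\ell$, $\bar\kappa\ge1$, $0<\kappa\le\bar\kappa$ and $0<\nu\le1/2$. There is an elementary map $Q$ with
\[
\|Q(z)-J_{\kappa B_S}(z)\|\le\nu(R+\|z\|)\qquad\text{for all }z,
\]
whose shear is attainable on four registers at cost $C_\ell\,\bar\kappa^{\,1-2^{-\ell}}\log^\ell(\bar\kappa/\nu)$.

If $S=\{i\}$, then $J_{\kappa B_S}(z)=z-(\kappa\omega_i/\Lambda)Y_i^\lambda(z)$ with $\lambda=\Lambda/(1+\kappa\omega_i)$. This costs one evaluation.

Otherwise split $S$ into nonempty sets $S_1,S_2$ of size at most $2^{\ell-1}$. Put $t=\bar\kappa^{-1/2}$ and
\[
A_j(x)=\tfrac t2(x-z)+t\kappa B_{S_j}(x),\qquad j=1,2 .
\]
The zero of $A_1+A_2$ is $\hat x=J_{\kappa B_S}(z)$. Moreover,
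\begin{equation}\label{subresolvent}
J_{A_j}(\zeta)=J_{\kappa'B_{S_j}}\Big(\frac{\zeta+tz/2}{1+t/2}\Big),\qquad \kappa'=\frac{t\kappa}{1+t/2}\le\sqrt{\bar\kappa}.
\end{equation}
Let $y$ be the difference of two points, $a$ the difference of their images under $A_j$, and $\chi=\la a,y\ra$. Then $\|y\|^2\le2\chi/t$. Firm nonexpansiveness gives $\|a\|^2\le(t/2+t\kappa)\chi\le2\chi/t$. So $\|y+a\|^2\le6\chi/t$, and
\[
\|y-a\|^2=\|y+a\|^2-4\chi\le(1-2t/3)\|y+a\|^2 .
\]
Hence $(2J_{A_2}-I)(2J_{A_1}-I)$ is a contraction with factor $1-2t/3$. Its fixed point is $\hat\zeta=\hat x+A_1(\hat x)$, and $J_{A_1}(\hat\zeta)=\hat x$. Since $\|\hat x\|\le\|z\|+2\kappa R$, we have $\|\hat\zeta\|\le CW$, where $W=\bar\kappa^2(R+\|z\|)$ and $C$ denotes absolute constants.

Let $Q_1,Q_2$ be the maps given by induction for the resolvents on the right of \eqref{subresolvent}, with accuracy $\nu'$. Start from $\zeta=0$ and perform, alternately for $j=1$ and $j=2$,
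\[
\zeta'\leftarrow\frac{\zeta+tz/2}{1+t/2},\qquad \zeta\leftarrow-\zeta+2Q_j(\zeta').
\]
One full iteration differs from the exact one by at most $C\nu'(W+\|\zeta-\hat\zeta\|)$. Choose $\nu'=c\,\nu/\bar\kappa^3$ with a small absolute constant $c$. Then the new point $\zeta^+$ satisfies
\[
\|\zeta^+-\hat\zeta\|\le(1-t/2)\|\zeta-\hat\zeta\|+C\nu'W .
\]
After $C\sqrt{\bar\kappa}\log(\bar\kappa/\nu)$ iterations, $\|\zeta-\hat\zeta\|\le\frac\nu2(R+\|z\|)$. Update $\zeta'$ once more and set $\zeta\leftarrow Q_1(\zeta')$. The result $Q(z)$ has the required accuracy.

This routine has one input, one output, and the two workspace registers $\zeta,\zeta'$. By Lemma \ref{borrow}, its shear is attainable on four registers at cost
\[
C\sqrt{\bar\kappa}\,\log(\bar\kappa/\nu)\cdot C_{\ell-1}\,\bar\kappa^{\,(1-2^{1-\ell})/2}\log^{\ell-1}(\sqrt{\bar\kappa}/\nu').
\]
This proves the claim.

Apply the claim to all $m$ indices, with $\ell=\lceil\log_2m\rceil$, $\kappa=\bar\kappa=\Lambda^2$, $z=0$ and $\nu=1/(2\Lambda^2)$. Here $J_{\kappa B_S}(0)=x_\Lambda$. Approximate the shear to the same accuracy and use Lemma \ref{reduction}(b). The cost is $O(\Lambda^{2-2^{1-\ell}}\log^\ell\Lambda)$, and $2^{1-\ell}>1/m$.
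\end{proof}

\subsection{Finite Precision}

The small parameter $\tau$ in Lemma \ref{borrow} hides data in the low-order digits of a register. For affine operators no such parameter is needed.

\begin{theorem}\label{stable}
Assume (H1), let all $T_i$ be affine, and let $\omega_i=1/m$. After enlarging $d(\eta)$ and $C(\eta)$, the program in Theorem \ref{main} can be chosen with the following properties, where $\Pi=(2m/\eps)^{C(\eta)}$.
\begin{itemize}
\item[\bf(a)] Its length and coefficients are at most $\Pi$, and its registers always have norm at most $\Pi R$.
\item[\bf(b)] If the result of every instruction is perturbed by a vector of norm at most $\nu$, then every register changes by at most $\Pi\nu$ at all times.
\end{itemize}
\end{theorem}
\begin{proof}
Here $\phi=0$, and we drop the component $w_\zeta$. The map $F_n:(b_x,s_x,\xi)\mapsto(w'_x,\xi')$ is affine. Its linear part $F_n^0$ is the same map for the operators with graphs $L_i$. Their resolvents are $J_{\gamma T_i}(\cdot)-J_{\gamma T_i}(0)$. Below, $C$ denotes constants that depend only on $q$.

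\emph{Exact shears.} We use three banks of $K+3$ registers, one for each of the three kinds of argument. We add $O(1)$ scratch registers for the sweeps; these are overwritten before use and never borrowed. The shears of $F_0$ and $F_0^0$ are computed directly in the scratch registers, and we count them as sweeps.

For $n\ge1$ the workspace consists of triples $(\beta^k,x^k,\xi^k)$, $0\le k\le K$. Consider the following list of additions. First add the input to the triple with $k=0$. Then, for $k=1,\dots,K$:
\begin{itemize}
\item add to $\beta^k$ the vector \eqref{corrected} for the $k$-th call, computed by a sweep from the earlier triples;
\item add $F_{n-1}(\beta^k,x^{k-1},\xi^{k-1})$ to $(x^k,\xi^k)$.
\end{itemize}
If the workspace initially contains $Z$, then at the end $(x^K,\sum_k\alpha_k\xi^k)$ equals $F_n(X_{\rm in})+\mathcal DZ$, for a linear map $\mathcal D$. Add this pair to the output and undo the additions in reverse order.

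Now repeat the list, omitting its first step and replacing all maps by their linear parts. This produces $\mathcal DZ$. Subtract it from the output and undo the additions again. The total effect is exactly the shear of $F_n$. The shear of $F_n^0$ is obtained in the same way. Each call takes its workspace from the same banks, bank by bank.

The cost now satisfies $N_n\le4KN_{n-1}+Cm$. So the count in Theorem \ref{main} holds with $4K$ in place of $2K$. The length and the coefficients are polynomial in $m\Lambda$.

\emph{Norms.} All instructions are affine, so perturbations are propagated by their linear parts. We may therefore suppose that the $T_i$ are linear. On the three banks use the level-$n$ norms
\[
|\beta|_n=\|J_{\lambda_nM}(\beta,0)\|,\qquad |x|_n=\|x\|,\qquad |\xi|_n=\|(\xi,U_{\lambda_n}(0,\xi))\| .
\]
Each is equivalent to the norm of $\HH$ within a factor $(1+\lambda_n)^2$. The resolvents of a linear maximal monotone operator $T$ satisfy
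\[
J_{\lambda T}=\big(\tfrac\mu\lambda I+(1-\tfrac\mu\lambda)J_{\lambda T}\big)J_{\mu T},
\]
and $Y_i^\lambda=\lambda J_{\lambda T_i^{-1}}$. Hence the norms of consecutive levels are equivalent within a factor $C$.

We check that each complete addition at level $n$ has norm at most $C$ in these norms.

First consider a call $F_j(\beta,x,\xi)$, with $\hat w=J_{\lambda_jM}(\beta,0)$. Proposition \ref{basic}(d) with $\theta=0$ and Proposition \ref{inner} give
\[
\|\tilde w-\hat w\|^2+\|p-\hat w\|^2\le2\Gamma\le\delta\|s-p\|^2 .
\]
So $\|\tilde w\|$, $\|p\|$ and $\sqrt\Gamma$ are at most $C(\|\hat w\|+\|s\|)\le C(|\beta|_j+|x|_j+|\xi|_j)$. Also $\|w'_x\|\le\|\tilde w\|$, and $|\xi'|_j\le\|p\|+\sqrt{2\Gamma}$ by Proposition \ref{basic}(c). Thus $F_j$ has norm at most $C$ at level $j$.

Next let $\beta$ be the vector produced by the $k$-th sweep. With $a$ as in Proposition \ref{shift}(b), we have $a^\sharp\in M(a)$ and $\|a\|\le\|[b^k]\|$. Hence
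\[
J_{\lambda_{n-1}M}(\beta,0)=J_{\lambda_{n-1}M}(b^k)+a .
\]
The component $b^k_x$ is a combination of $\beta^0$, $x^0$ and $x^{k-1}$ with bounded coefficients. By \eqref{replay} and Proposition \ref{basic}(a), $\|[b^k]\|\le C\sum_{j<k}|\xi^j|_n$. So $|\beta|_{n-1}$ is at most $C$ times the sum of the norms of the registers that the sweep reads.

\emph{Propagation.} Regard sweeps as indivisible for the moment. An initial or final part of the level-$n$ program consists of at most $C$ complete additions and an initial or final part of one call at level $n-1$. By induction it has norm at most $C^{n+1}$. Any other consecutive part either lies within one call, or consists of two such pieces and at most $C$ complete additions. So it obeys the same bound with a larger $C$.

{\bf Algorithm A} performs $O(\log\Lambda)$ complete steps at the top level, each of norm at most $C$ by the same estimates. Since $\bar n=O(\log\Lambda)$, every consecutive part of the whole program has norm at most $\Lambda^C$, also in the original norm.

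Within a sweep, each term of the sum is computed by at most $C$ instructions with polynomially bounded coefficients. This contributes only another polynomial factor. Summing over all instructions proves (b).

Finally, the unperturbed program is its own linear part, started at zero and perturbed by multiples of the vectors $J_{\gamma T_i}(0)$. The bound on the registers in (a) therefore follows from (b) and \eqref{atzero}.
\end{proof}

Proposition \ref{outer} leaves a margin $R/(2\Lambda^2)$, so perturbations of size $R(\eps/2m)^{C(\eta)}$, with a larger constant, still yield an $\eps$-solution. For $\HH=\mathbb R^N$ and data scaled so that $R=1$, this means that $O_\eta(\log(2mN/\eps))$ bits per coordinate suffice, provided that the resolvents are evaluated to this accuracy.

\section{Final Remarks}\label{remarks}

We first relate the residual \eqref{residual} to the gap used in ergodic analyses such as that of \cite{source}. Let $x$, $y_i$ and $u_i$ be as in Lemma \ref{reduction}(b), and let $t_i\in T_i(z)$. Monotonicity and $y_i=x-u_i/\Lambda$ give
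\[
\sum_i\omega_i\la t_i,y_i-z\ra\le\Big\la\sum_i\omega_iu_i,\,x-z\Big\ra .
\]
Hence the output of each of our programs satisfies
\[
\Big\la\sum_i\omega_it_i,\ x-z\Big\ra\le\eps R\,\Big(\|x-z\|^2+\sum_i\omega_i\|t_i\|^2\Big)^{1/2}.
\]

\begin{example}
Consider the variational inequality for a sum of affine maximal monotone operators and subdifferentials, over an intersection of closed convex sets $C_1,\dots,C_l$. Add the operators $N_{C_j}$, whose resolvents are the projections onto the sets $C_j$. Then (H2) holds with $r=0$, and (H1) says that a solution with multipliers exists. In Theorem \ref{main}, the storage does not depend on the number of terms or of constraints. The number of evaluations does not depend on the norms of the linear parts, which may be infinite.
\end{example}

\begin{example}
In the setting of \cite{source}, the operators are arbitrary, have full domain, and there is one feasible set $C$. After $N_C$ is added as a summand, with equal weights, (H1) is equivalent to solvability of the variational inequality. Theorem \ref{general} then applies, provided that the resolvents and the projection onto $C$ can be evaluated.
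\end{example}

The results concern what is possible in principle. The constants $d(\eta)$ and $C(\eta)$ grow quickly as $\eta\to0$, and we have not tried to reduce them. Outside Theorem \ref{stable} we give no bound on the precision that is needed.

Assumption (H2) enters in two places. The subdifferentials share one dual component, and the affine dual vectors of a caller can be absorbed into one primal vector by Proposition \ref{shift}. We have no substitute for these two facts for general operators. It remains open whether a fixed number of vectors allows an exponent below $2$, independent of $m$, for all maximal monotone operators.

\end{document}
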